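\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title{SAR Interferometry Without a Common Band via Non-Gaussian Speckle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two SAR images of a distributed scene are normally considered useless for interferometry when their spectral bands are disjoint. This paper determines when that is true. We study a coregistered pair with rectangular bands, additive Gaussian noise, and a common reflectivity of $K$ i.i.d.\ circular samples with a known law of finite power. We prove that an interferogram of H\"older smoothness $\alpha$ can be recovered if and only if the bands overlap or the speckle is non-Gaussian. The minimax error is then of order $K^{-\alpha/(\alpha+1)}$, as with a full common band. Next we find the cost of the spectral gap when each sample of a sufficiently fine grid is a Poisson sum of $N$ scatterers on average, with all amplitude moments finite. Disjoint bands define an integer separation order $r\ge1$. For equal bands shifted in range, $r$ is the integer part of the ratio of the baseline to the critical baseline. The Fisher information for a constant phase is $(J+o(1))KN^{-2r}$, with an explicit $J$, as $K$ and $N$ grow in any manner. A linear-time estimator attains this bound whenever the information diverges. For $\alpha\ge1/2$, and bands not on the boundary between two orders, the minimax error for the whole interferogram is of order $\min\{1,(N^{2r}/K)^{\alpha/(\alpha+1)}\}$.
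\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ynthetic} aperture radar interferometry (InSAR) measures height and deformation from the phase difference of two images. Each image records one band of the ground reflectivity spectrum, and the classical theory assigns all interferometric information to the intersection of the two bands \cite{gatelli,zebker,rodriguez}. This common band shrinks as the baseline grows and vanishes at the critical baseline. It can also vanish because two sensors have different carriers or unsynchronized bursts. Isolated bright targets remain usable in these situations \cite{ferretti,perissin}, but distributed scenes are given up.

Yang, Chen, Chen, Xi and Liu \cite{yang,yang0} questioned the practice of discarding the non-common band. They took a slave band contained in a wider master band and showed that the speckle of the master acts as a random modulator, so that the extra bandwidth improves the interferogram. Their method reads the speckle phase from the master, whose band therefore has to contain that of the slave. It raises a more basic question: \emph{does a distributed scene need a common band at all?}

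In the white speckle model of Section II, the answer is that only exactly Gaussian speckle does. The mechanism is simple. For disjoint bands, the usual sum $\sum y_s\overline{y_m}$ over the master and slave images is zero. The spectrum of $|y_m|^2y_m$, however, is three times as wide as that of $y_m$. When it reaches the slave band, the sum
\begin{equation}\label{simple}
\sum_t\big(|y_m(t)|^2+|y_s(t)|^2\big)\,y_s(t)\overline{y_m(t)}
\end{equation}
has a mean proportional to the interferogram and to the fourth cumulant of the speckle. Wider gaps are bridged by higher cumulants.

The use of non-Gaussianity to find a phase has a long history, and this idea is borrowed from it. It identifies the transfer function of a linear process \cite{lii,cheng}, under invertibility conditions that exclude spectral gaps. The closest precedent for (\ref{simple}) is maximum kurtosis phase correction in seismology \cite{white}, where the positive and negative frequencies of a real trace play the role of the two bands. Nonlinear widening of a spectrum is also behind direct methods in crystallography \cite{sayre} and cumulant microscopy \cite{sofi}. On the side of lower bounds, the first informative moment governs multi-reference alignment in fixed dimension \cite{mra}, and Fisher information has been expanded in cumulants for scalar data \cite{prasad}. The recent minimax theory of coherent imaging \cite{xing} treats amplitude estimation under Gaussian speckle. We know of no earlier criterion or information bound for interferometry of a distributed scene across a spectral gap.

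We make three contributions.
\begin{enumerate}
\item For any two rectangular bands and any known i.i.d.\ circular speckle law of finite power, we decide whether a smooth interferogram can be recovered from noisy images. Gaussian speckle with disjoint bands is the only exception. Every other case has the minimax rate of a full common band (Theorem~\ref{t1}).
\item For Poisson scatterers with finite moments on a fine grid, we find the Fisher information of a constant phase for every gap, with its asymptotically exact constant (Theorem~\ref{t2}). Each further critical baseline costs two more powers of the number of scatterers per cell. The result is uniform in the scene size. This is essential, since estimation only becomes possible when the dimension of the data is a high power of the scatterer density.
\item In the same model we give a non-iterative algorithm that asymptotically attains this bound when the information diverges (Theorem~\ref{t3}). For strictly separated bands and smoothness at least $1/2$, it recovers the whole interferogram at the optimal joint rate in scene size and scatterer density (Theorem~\ref{t4}).
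\end{enumerate}

Section II fixes the model. Section III gives the recoverability criterion, Section IV the information analysis, and Section V the algorithm. Section VI applies the results to long baselines, and Section VII concludes. The longer proofs are in Appendices A--E.

\subsection*{Notation}
Images are functions on $G=(\mathbb Z/L\mathbb Z)^2$, and $K=L^2$. Norms, inner products and convolutions use counting measure. We write $\ee(\tau)=e^{2\pi i\tau}$ and $\hat F(\xi)=\sum_xF(x)\ee(-\xi\cdot x)$. The Bessel functions are $J_0$ and $J_1$. Positive constants $c,C,L_0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the bands, the noise level and the smoothness class. They may also depend on the speckle law in Theorem~\ref{t1}, and on the measure $\nu$ below in Theorems~\ref{t2}--\ref{t4}. They never depend on $L$ or on the phase, and in Theorems~\ref{t2}--\ref{t4} they do not depend on $N$.

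\section{Background}
\subsection{Bands and Image Pairs}
A \emph{band} is a nonempty open rectangle $A\subset(-\frac12,\frac12)^2$ with sides parallel to the axes. The ideal filter $\mathcal Q_A$ is convolution with
\[
h_A(x)=K^{-1}\sum_{\xi\in A\cap L^{-1}\mathbb Z^2}\ee(\xi\cdot x).
\]
It is an orthogonal projection, and $\norm{h_A}_\infty,\norm{h_A}_2\le1$. After coregistration and flat-Earth removal, the master and slave occupy bands $A$ and $B$ of the ground spectrum:
\begin{equation}\label{model}
y_m=\mathcal Q_A(z+\sigma w_m),\qquad y_s=\mathcal Q_B(uz+\sigma w_s),\qquad u(x)=e^{i\phi(x/L)}.
\end{equation}
Here $z$ is the unobserved reflectivity, $u$ is the interferogram, and $\sigma>0$. The noises $w_m,w_s$ have i.i.d.\ $\mathcal{CN}(0,1)$ entries, and $z,w_m,w_s$ are independent. The bands and $\sigma$ are known and stay fixed as the scene grows.

For $\alpha,\varrho>0$, let $\Phi$ be the class of real $\mathbb Z^2$-periodic functions whose derivatives of order $\lceil\alpha\rceil-1$ are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $\varrho$. It contains all constants. The minimax error is
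\[
R=\inf_{u^\#}\sup_{\phi\in\Phi}K^{-1}\E\norm{u^\#-u}_2^2,
\]
where the estimate $u^\#$ may use both images and the speckle law. The choice $u^\#=0$ shows that $R\le1$.

\subsection{Speckle}
We assume throughout that the values $z(x)$ are i.i.d.\ and circular (invariant in law under rotations), with $\E|z(x)|^2=1$. Their characteristic function
\[
\chi(\zeta)=\E e^{i\re(\zeta z(x))},\qquad\zeta\in\mathbb C,
\]
is real, radial, $1$-Lipschitz and twice continuously differentiable. Section III assumes nothing more.

Sections IV--VI use the \emph{scatterer model}
\begin{equation}\label{poisson}
\log\chi(\zeta)=N\int\Big(J_0\big(|a\zeta|/\sqrt N\big)-1\Big)\,d\nu(a),\qquad N\ge1.
\end{equation}
Here $\nu$ is a fixed rotation-invariant measure on $\mathbb C\setminus\{0\}$ with $\mu_k=\int|a|^{2k}d\nu<\infty$ for all $k\ge1$, and $\mu_1=1$. If $\nu$ is a probability, $z(x)$ is the normalized sum of a Poisson number of scatterers with mean $N$ and amplitude law $\nu$. The choice $\nu=\int_0^\infty\mathcal{CN}(0,\tau)\tau^{-1}e^{-\tau}d\tau$ gives the K-distribution \cite{jakeman} with shape $N$. The joint cumulant of $k$ copies of $z(x)$ and $k$ copies of $\overline{z(x)}$ is
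\[
\kappa_k=\mu_kN^{1-k}>0.
\]
All other cumulants vanish. As $N\to\infty$ the speckle becomes Gaussian.

\subsection{Multilooking}
Fix a smooth even $\omega:\mathbb R^2\to[0,1]$, supported in $[-\frac14,\frac14]^2$ and equal to one near the origin, with inverse Fourier transform $\check\omega$. For $0<\epsilon\le1$, Poisson summation shows that the sequence $\omega_\epsilon(x)=\epsilon^2\check\omega(\epsilon x)$ on $\mathbb Z^2$ has spectrum $\omega(\xi/\epsilon)$ on $[-\frac12,\frac12]^2$. It therefore has sum one and vanishing higher moments. Also $\sum_x|x|^a|\omega_\epsilon(x)|\le C_a\epsilon^{-a}$ for $a\ge0$.

For $1\le b\le L$, the multilook window $W_b$ is the periodization of $\omega_{b/L}$ to $G$. Parseval's identity and Taylor's formula give, for $\phi\in\Phi$ and each fixed integer $\ell$,
\begin{equation}\label{window}
\norm{W_b}_1\le C,\qquad\norm{W_b}_2^2\le Cb^2/K,\qquad\norm{W_b*u^\ell-u^\ell}_\infty\le C_\ell b^{-\alpha}.
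\end{equation}

\section{Disjoint-Band InSAR}
\subsection{A Nonlinear Interferometric Relation}
Higher moments need not exist for a general speckle law, so we use a bounded nonlinearity:
\begin{equation}\label{limiter}
\mathcal B(y)=J_1(|y|)\frac y{|y|}=\frac1{2\pi i}\int_0^{2\pi}e^{i\re(e^{i\theta}y)}e^{-i\theta}\,d\theta.
\end{equation}
The integral shows that $\mathcal B$ is bounded by one and $1$-Lipschitz.

Let $\mathcal S_A$ be the set of sequences on $\mathbb Z^2$ whose spectrum is smooth and compactly supported in $A$. They decay faster than any power. Given $f\in\mathcal S_A$ and $g\in\mathcal S_B$, we filter each periodic image, apply $\mathcal B$, and only then take the conjugate product:
\begin{equation}\label{Tfg}
T_{f,g}(t)=\mathcal B\big(g*y_s(t)\big)\,\overline{\mathcal B\big(f*y_m(t)\big)}.
\end{equation}
Appendix B shows that
\begin{equation}\label{relation}
\E T_{f,g}(t)=c_{f,g}\,u(t)+O(L^{-\min(\alpha,1)}),\qquad c_{f,g}=e^{-\sigma^2(\norm f_2^2+\norm g_2^2)/4}\,\Gamma(f,g),
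\end{equation}
where the implied constant depends on $f,g$, and
\[
\Gamma(f,g)=\frac1{2\pi}\int_0^{2\pi}e^{-i\theta}\prod_{x\in\mathbb Z^2}\chi\big(f(x)-e^{i\theta}g(x)\big)\,d\theta.
\]
Thus $\Gamma$ takes the place of the coherence. It vanishes identically in only one situation.

\begin{lem}\label{rigid}
If $\Gamma(f,g)=0$ for all $f\in\mathcal S_A$ and $g\in\mathcal S_B$, then the speckle is Gaussian and $A\cap B=\emptyset$.
\end{lem}
\emph{Proof:} See Appendix A.

\subsection{Interferogram Formation}
Outside that situation we choose $f,g$ with $\Gamma(f,g)\ne0$ and multilook (\ref{Tfg}). This gives a complete criterion.

\begin{thm}\label{t1}
Fix two bands $A,B$, numbers $\sigma,\alpha,\varrho>0$, and a circular speckle law of unit power.
\begin{enumerate}
\item If $A\cap B=\emptyset$ and the speckle is Gaussian, then $R=1$ for every $L$.
\item In every other case, $R\asymp K^{-\alpha/(\alpha+1)}$ for $L\ge L_0$. This rate is attained by $u^\#=c_{f,g}^{-1}W_b*T_{f,g}$ with $b=K^{1/(2\alpha+2)}$ and suitable fixed $f,g$.
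\end{enumerate}
\end{thm}
\emph{Proof:} See Appendix B.

The lower bound in the second case holds even if $z$ is revealed. Hence, for a fixed non-Gaussian law, the loss of the common band changes only the constant in the error. That constant must deteriorate as the speckle approaches the Gaussian law. We now determine how.

\section{Information Analysis}
From here on the bands are disjoint and the speckle follows (\ref{poisson}).

\subsection{Separation Order}
Let $\Delta$ be the centre of $B$ minus the centre of $A$. Let $A_0,B_0$ be the two rectangles translated so that their centres are at the origin. For integers $p,q\ge0$ put $D_{p,q}=(2p+1)A_0+(2q+1)B_0$. The \emph{separation order} is
\[
r=\min\{p+q:\ \Delta\in D_{p,q}\}.
\]
Disjointness means $r\ge1$. The separation is \emph{strict} if $\Delta$ lies outside the closure of every $D_{p,q}$ with $p+q<r$. We assume that
\begin{equation}\label{grid}
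A\cup B\ \text{lies in an axis-parallel square of side less than}\ 1/(r+1).
\end{equation}
This asks that the grid carrying the scatterers be fine enough to avoid aliasing. For given physical bands it holds on every sufficiently fine grid.

A \emph{monomial of order $k$} is a pointwise product $F$ of $k$ factors from $\{h_A,h_B\}$ and $k$ factors from $\{\overline{h_A},\overline{h_B}\}$. Its \emph{charge} $\ell$ is the number of factors $h_B$ minus the number of factors $\overline{h_B}$. Any product of two or more such factors has $\ell_1$ norm at most one.

\begin{lem}\label{select}
Let $F$ have order $k\le r+1$ and charge $\ell\ne0$, with $(k,|\ell|)\ne(r+1,1)$. Then $\sum_xF(x)=0$. If the separation is strict, then $\hat F=0$ on $[-\epsilon_1,\epsilon_1]^2$, where $\epsilon_1\in(0,\frac12)$ depends only on the bands.
\end{lem}
\emph{Proof:} By conjugation we may take $\ell\ge1$. Then $F=(h_B\overline{h_A})^\ell|h_A|^{2p}|h_B|^{2q}$ with $p+q=k-\ell<r$. Before reduction modulo $\mathbb Z^2$, its frequencies lie in
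\[
\ell\Delta+(2p+\ell)A_0+(2q+\ell)B_0\subset\ell(\Delta+D_{p,q}).
\]
This set omits the origin, and in the strict case so does its closure. By (\ref{grid}) the frequencies also lie in a fixed compact subset of $(-1,1)^2$, so they stay away from the other points of $\mathbb Z^2$. \hfill$\blacksquare$

The first charged monomials that survive are collected in
\[
F_*=\sum_{p+q=r}c_{p,q}\,h_B\overline{h_A}\,|h_A|^{2p}|h_B|^{2q},\qquad c_{p,q}=\frac1{p!\,(p+1)!\,q!\,(q+1)!}.
\]
Put $V_L=\sum_xF_*(x)$. The sum of each monomial here equals $K^{-(2r+1)}$ times the number of choices of its $2r+2$ frequencies whose signed sum is zero. This is a count of lattice points in a polytope. Hence $V_L\ge0$, and as $L\to\infty$,
\begin{equation}\label{V}
V_L\to V=\sum_{p+q=r}c_{p,q}\Big(1_{A_0}^{*(2p+1)}*1_{B_0}^{*(2q+1)}\Big)(\Delta),
\end{equation}
where these convolutions are on $\mathbb R^2$. A term is positive exactly when $\Delta\in D_{p,q}$, so $V>0$. We take $L_0$ large enough that $V_L\ge V/2$ for $L\ge L_0$.

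\subsection{An Expansion of the Score}
We need to control the likelihood when $K$ is arbitrarily large compared with $N$. A fixed-dimensional Edgeworth expansion does not do this. We expand the derivative of the likelihood instead, and keep the true density in every term.

Let $\eta$ be a real function on $G$, and consider the path $u_\theta=ue^{i\theta\eta}$. The data lie in $\mathcal H=\operatorname{ran}\mathcal Q_A\oplus\operatorname{ran}\mathcal Q_B$ and equal
\[
\sum_xz(x)\mathbf v_x(\theta)+\sigma\mathbf w,\qquad\mathbf v_x(\theta)=\big(\mathcal Q_A\delta_x,\ u_\theta(x)\mathcal Q_B\delta_x\big).
\]
Here $\delta_x$ is the unit impulse at $x$ and $\mathbf w$ is standard complex Gaussian in $\mathcal H$. Let $P_\theta$ be the density of the data and $P=P_0$. A dot denotes the derivative at $\theta=0$. With $\norm F_P^2=\int F^2/P$, the Fisher information is $I=\norm{\dot P}_P^2$.

Regard $\mathcal H$ as a real space, with directional derivatives $\partial_{\mathbf v}$, and define
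\[
\mathcal E_{\mathbf v}=\tfrac14\big(\partial_{\mathbf v}^2+\partial_{i\mathbf v}^2\big),\qquad\mathcal D_k(\theta)=\frac1{(k!)^2}\sum_x\mathcal E_{\mathbf v_x(\theta)}^{\,k}.
\]
Let $\gamma_\varsigma$ be the centred circular Gaussian density with variance $\varsigma$ per complex coordinate. Finally put
\begin{equation}\label{Uk}
U_k=\sum_F\ell^2\big\langle F*(\eta u^\ell),\,\eta u^\ell\big\rangle.
\end{equation}
The sum runs over the $4^k$ monomials, with multiplicity, in the expansion of $|h_A+h_B|^{2k}$, and $\ell$ is the charge of $F$.

\begin{lem}\label{score}
For all $L$, all $N\ge1$, every unimodular $u$ and every real $\eta$,
\begin{gather}
\norm{\dot{\mathcal D}_k\gamma_\varsigma}_{\gamma_\varsigma}^2=\frac{U_k}{(k!)^2\varsigma^{2k}},\qquad
\norm{\dot{\mathcal D}_kP}_P^2\le\frac{U_k}{(k!)^2\sigma^{4k}},\qquad U_k\le k^24^k\norm\eta_2^2,\label{Dk}\\
\Big\|\dot P-\sum_{k=1}^{r+1}\kappa_k\dot{\mathcal D}_kP\Big\|_P\le CN^{-r-1}\norm\eta_2.\label{expansion}
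\end{gather}
\end{lem}
\emph{Proof:} See Appendix C.

The middle bound in (\ref{Dk}) uses only the additive noise. To obtain the exact constant we must show that the speckle also acts as noise, in any dimension.

\begin{lem}\label{tensor}
Let $\Pi$ be the density of $z+\sigma w_m$ on $\mathbb C^G$, and fix $n\ge1$. There are numbers $\epsilon_N\to0$, independent of $L$, such that
\[
\norm{\mathcal D\Pi}_\Pi^2\le(1+\epsilon_N)\norm{\mathcal D\gamma_{1+\sigma^2}}_{\gamma_{1+\sigma^2}}^2
\]
for every homogeneous differential operator $\mathcal D$ of order $n$ with real constant coefficients.
\end{lem}
\emph{Proof:} See Appendix C.

\subsection{The Cram\'er--Rao Bound Across a Gap}
\begin{thm}\label{t2}
Assume (\ref{poisson}) and (\ref{grid}), with disjoint bands of separation order $r$. The Fisher information $I$ of the image pair for a constant phase $\phi$ does not depend on $\phi$. It satisfies $I\asymp KN^{-2r}$ for all $N\ge1$ and $L\ge L_0$. As $N,L\to\infty$, with no relation between them,
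\begin{equation}\label{law}
I=\big(J+o(1)\big)\frac K{N^{2r}},\qquad J=\frac{2\mu_{r+1}^2V}{(1+\sigma^2)^{2r+2}}.
\end{equation}
\end{thm}
\emph{Proof:} See Appendix D.

We call $M=K/N^{2r}$ the effective number of looks.

\section{The Laguerre Algorithm}
\subsection{Algorithm Design}
For an image $y$ with mean intensity $v$, define
\begin{equation}\label{wick}
\Lambda_p(y)=\sum_{j=0}^p(-v)^jj!\binom{p+1}j\binom pj\,|y|^{2(p-j)}y.
\end{equation}
This is $y$ times a Laguerre polynomial in the intensity. For example, $\Lambda_0(y)=y$ and $\Lambda_1(y)=(|y|^2-2v)y$. The mean intensities of the two images are $(1+\sigma^2)h_A(0)$ and $(1+\sigma^2)h_B(0)$, whatever the phase. The algorithm has three steps.
\begin{enumerate}
\item Compute $r$ from the two bands.
\item Form $T(t)=\sum_{p+q=r}c_{p,q}\,\Lambda_q(y_s(t))\,\overline{\Lambda_p(y_m(t))}$.
\item For a constant phase, return $\phi^\#=\arg S$, where $S=\sum_tT(t)$. For a varying phase, return $u^\#=(\kappa_{r+1}V_L)^{-1}W_b*T$.
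\end{enumerate}
For fixed $r$, the two versions cost $O(K)$ and $O(K\log K)$ operations. The estimate $\phi^\#$ needs neither $N$ nor $\nu$. For $r=1$, the sum $2S$ is exactly (\ref{simple}), because $\sum_ty_s\overline{y_m}=0$.

\subsection{Optimality and Window Selection}
Phase errors are measured by distance on the circle.

\begin{thm}\label{t3}
Under the assumptions of Theorem~\ref{t2}, let the phase be constant and let $N,L\to\infty$.
\begin{enumerate}
\item If $M\to\infty$, the minimax mean square phase error is $(1+o(1))/(JM)$, and $\phi^\#$ attains it.
\item If $M\to0$, every estimator has worst-case mean square error at least $\pi^2/3-o(1)$, the error of a blind guess.
\end{enumerate}
\end{thm}
\emph{Proof:} See Appendix D.

\begin{thm}\label{t4}
Assume (\ref{poisson}) and (\ref{grid}), with strictly separated bands of order $r\ge1$, and let $\alpha\ge1/2$. For all $N\ge1$ and $L\ge L_0$,
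\[
R\asymp\min\Big\{1,\ \big(N^{2r}/K\big)^{\alpha/(\alpha+1)}\Big\}.
\]
When $M\ge1$, the algorithm attains this rate with $b=M^{1/(2\alpha+2)}$.
\end{thm}
\emph{Proof:} See Appendix E.

\section{Example and Discussions}
\subsection{Beyond the Critical Baseline}
Let both bands have size $d_1\times d_2$, with $\Delta=(\beta d_1,0)$. By the wavenumber shift principle \cite{gatelli}, $\beta$ is the baseline divided by the critical baseline. The scene has $K_0=Kd_1d_2$ resolution cells, each with $n=N/(d_1d_2)$ scatterers on average when $\nu$ is a probability. Let $\rho=1/(1+\sigma^2)$ be the coherence at zero baseline.

For Gaussian speckle, the classical bound \cite{rodriguez} applied to the common band gives the information $2K_0(1-\beta)\rho^2/(1-\rho^2)$ for $\beta<1$, and zero for $\beta\ge1$.

In the scatterer model with $\beta\ge1$ we have $r=\lfloor\beta\rfloor$, and the separation is strict unless $\beta$ is an integer. Each convolution in (\ref{V}) is a product of two B-splines and equals
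\[
(d_1d_2)^{2r+1}\,\frac{(r+1-\beta)^{2r+1}}{(2r+1)!}\,s_r,\qquad s_r=\int_{\mathbb R}\Big(\frac{\sin\pi\tau}{\pi\tau}\Big)^{2r+2}d\tau.
\]
Vandermonde's identity gives $\sum_{p+q=r}c_{p,q}=\binom{2r+2}r/((r+1)!)^2$. Hence (\ref{law}) becomes
\begin{equation}\label{stair}
I\sim\frac{4(r+1)\,s_r}{r!\,(r+2)!\,((r+1)!)^2}\;\mu_{r+1}^2\,\rho^{2r+2}\,(r+1-\beta)^{2r+1}\,\frac{K_0}{n^{2r}}.
\end{equation}
The grid spacing has dropped out. Between one and two critical baselines,
\[
I\sim\tfrac29\,\mu_2^2\,\rho^4(2-\beta)^3K_0/n^2,
\]
and the intensity-weighted interferogram (\ref{simple}) is asymptotically efficient. The critical baseline is thus the first of a sequence of thresholds. On successive intervals of $\beta$, the number of cells needed for a given phase accuracy is of order $1,n^2,n^4,\dots$

\subsection{Discussions}
The results are theoretical and have not been tested on radar data. They assume exact coregistration, and the same reflectivity in both acquisitions apart from the phase $\phi$. Other decorrelation enters only through the Gaussian noise. They also assume independent reflectivity samples, so non-Gaussianity caused by a texture that varies slowly over many cells is not covered. Theorem~\ref{t4} leaves open the cases of $\alpha<1/2$ and of non-strict separation. Theorems~\ref{t1}--\ref{t3} need neither restriction.

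\section{Conclusion}
For white circular speckle, a common band is necessary for interferometry only when the speckle is exactly Gaussian. For Poisson scatterers on a fine grid, the information about a constant phase across a gap is of order $KN^{-2r}$, with the asymptotic constant in (\ref{law}). A pointwise polynomial of the two images, followed by ordinary multilooking, asymptotically extracts all of it. Joint estimation of phase and coregistration, and scatterers whose response changes between the bands, are natural next problems.

\appendices
\section{Proof of Lemma~\ref{rigid}}
Choose $\epsilon_0$ with $\chi>0$ on the disc $|\zeta|<\epsilon_0$, and put $\psi=\log\chi$ there. Let $\partial,\bar\partial$ be the Wirtinger derivatives and $\Psi=\bar\partial\psi$. Since $\psi$ is real and radial, $\partial\psi=\overline\Psi$ and $\Psi(e^{i\theta}\zeta)=e^{i\theta}\Psi(\zeta)$.

Take $f\in\mathcal S_A$ with $\norm f_\infty<\epsilon_0$, and $g\in\mathcal S_B$. Both are summable, so we may differentiate in the real variable $\tau$:
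\[
0=\frac d{d\tau}\Gamma(f,\tau g)\Big|_{\tau=0}=-e^{\sum_x\psi(f(x))}\sum_x\overline{\Psi(f(x))}\,g(x).
\]
Therefore
\begin{equation}\label{orth}
\sum_x\Psi(f(x))\,\overline{g(x)}=0.
\end{equation}
This extends to every trigonometric polynomial $f$ with frequencies in $A$ and $\norm f_\infty<\epsilon_0$. To see it, multiply $f$ by the Fourier coefficients of a smooth probability density shrinking to the origin. The product lies in $\mathcal S_A$, is bounded by $\norm f_\infty$, and tends to $f$ pointwise. Dominated convergence applies.

Choose $\xi_A\in A$ and $\xi_B\in B$ so that $\xi_B-\xi_A$ has an irrational first coordinate. Choose an integer $n\ge1$ so large that $\xi_A+\delta\in A$, where $\delta=(\xi_B-\xi_A)/n$. For $\lambda>0$ with $|\zeta|+\lambda<\epsilon_0$, and small $\epsilon$, apply (\ref{orth}) to
\[
f(x)=\ee(\xi_A\cdot x)\big(\zeta+\lambda\,\ee(\delta\cdot x)\big),\qquad g(x)=\ee(\xi_B\cdot x)\,\omega_\epsilon(x).
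\]
We obtain
\[
\sum_x\omega_\epsilon(x)\,\Xi(\delta\cdot x)=0,\qquad\Xi(\tau)=\Psi\big(\zeta+\lambda\ee(\tau)\big)\ee(-n\tau).
\]
For any continuous $1$-periodic $\Xi$, the sum on the left tends to $\int_0^1\Xi$ as $\epsilon\to0$. For trigonometric polynomials this holds because $k\delta\notin\mathbb Z^2$ when $k\ne0$. The general case follows because $\norm{\omega_\epsilon}_1$ is bounded. Thus
\begin{equation}\label{circle}
\int_0^1\Psi\big(\zeta+\lambda\ee(\tau)\big)\ee(-n\tau)\,d\tau=0\qquad\text{whenever }|\zeta|+\lambda<\epsilon_0.
\end{equation}

For a smooth function $F$ in place of $\Psi$, this integral is $\lambda^n\partial^nF(\zeta)/n!+O(\lambda^{n+1})$. Integrate (\ref{circle}) against a test function in $\zeta$, move the translation onto the test function, divide by $\lambda^n$, and let $\lambda\to0$. It follows that $\partial^n\Psi=0$ in distributions on the disc, and hence that $(\partial\bar\partial)^n\psi=0$.

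So $\psi$ is polyharmonic and therefore real analytic. Being radial, it is a power series in $|\zeta|^2$ near the origin. For $k\ge n$, the function $(\partial\bar\partial)^n|\zeta|^{2k}$ is a nonzero multiple of $|\zeta|^{2k-2n}$. The series is therefore a polynomial.

We now use two classical facts \cite[Ch.~7]{lukacs}. A characteristic function that agrees near zero with an entire function agrees with it on the whole line. If the exponential of a polynomial is a characteristic function, the polynomial has degree at most two (Marcinkiewicz's theorem). They show that $\re z(x)$ is Gaussian. Since $\chi$ is radial, $z(x)$ is $\mathcal{CN}(0,1)$.

Finally, $\Psi(\zeta)=-\zeta/4$, so (\ref{orth}) says that $\mathcal S_A$ and $\mathcal S_B$ are orthogonal. The open sets $A$ and $B$ are therefore disjoint. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{t1}}
\emph{The Gaussian case.} If the bands are disjoint and $u$ is constant, the images are independent circular Gaussian vectors. The data then have the same law for $u=1$ and $u=-1$. Since $|v-1|^2+|v+1|^2\ge2$ for every $v\in\mathbb C$, we get $R\ge1$.

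\emph{Upper bound.} In the other cases, Lemma~\ref{rigid} provides $f,g$ with $c_{f,g}\ne0$. Let $f_L,g_L$ be their periodizations. Their spectra lie in $A$ and $B$, so
\[
f*y_m=f_L*(z+\sigma w_m),\qquad g*y_s=g_L*(uz+\sigma w_s).
\]
Insert (\ref{limiter}) twice in (\ref{Tfg}). Independence and circularity give
\[
\E T_{f,g}(t)=\frac{e^{-\sigma^2(\norm{f_L}_2^2+\norm{g_L}_2^2)/4}}{2\pi}\int_0^{2\pi}e^{-i\theta}\prod_{x\in G}\chi\big(f_L(x)-e^{i\theta}u(t-x)g_L(x)\big)\,d\theta.
\]
Because $|\chi|\le1$ and $\chi$ is $1$-Lipschitz, the product is $1$-Lipschitz in the $\ell_1$ norm of its arguments. Identify $G$ with a centred square in $\mathbb Z^2$. By rapid decay, replacing $f_L,g_L$ by $f,g$ costs $O(L^{-1})$, and replacing $u(t-x)$ by $u(t)$ costs $O(L^{-\min(\alpha,1)})$. A shift of $\theta$ then gives (\ref{relation}).

As a function of any one of $z(x),w_m(x),w_s(x)$, the value $W_b*T_{f,g}(t)$ is Lipschitz with constant at most
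\[
(1+\sigma)\big(|W_b|*(|f_L|+|g_L|)\big)(t-x).
\]
The Efron--Stein inequality \cite{blm} and Young's inequality bound its variance by $C\norm{W_b}_2^2$. With (\ref{window}) and (\ref{relation}),
\[
\E|u^\#(t)-u(t)|^2\le C\big(b^2/K+b^{-2\alpha}+K^{-\min(\alpha,1)}\big).
\]
The stated $b$ gives the rate.

\emph{Lower bound.} Fix a smooth $\eta_0$ with values in $[0,1]$, compactly supported in $(0,1)^2$ and equal to one on $[\frac14,\frac34]^2$. For an integer $1\le b\le L/4$ and a small $c_0\in(0,1]$, put
\begin{equation}\label{bumps}
\eta_j(v)=c_0b^{-\alpha}\eta_0(bv-j),\quad j\in\{0,\dots,b-1\}^2,\qquad\phi_\tau=\sum_j\tau_j\eta_j,\quad\tau\in[0,1]^{b^2},
\end{equation}
extended periodically. If $c_0$ is small enough, independently of $b$, every $\phi_\tau$ lies in $\Phi$. The bumps have disjoint supports, and their samples on $G$ satisfy
\[
\norm{\eta_j}_2^2\asymp\norm{e^{i\eta_j}-1}_2^2\asymp c_0^2Kb^{-2\alpha-2}.
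\]
Suppose that the Fisher information for each $\tau_j$ is at most one throughout the cube. Since $\int|\dot P|\le\sqrt I$, adjacent vertices then give laws at total variation distance at most $1/2$. Under the uniform prior on the vertices, any test of $\tau_j$ errs with probability at least $1/4$. Summing over the disjoint supports (Assouad's lemma \cite{tsybakov}) gives
\begin{equation}\label{assouad}
R\ge c\,c_0^2\,b^{-2\alpha}.
\end{equation}

It remains to bound the information along $ue^{i\theta\eta}$. Revealing $z$ cannot decrease it. Given $z$, the data are Gaussian, and their mean has derivative $(0,\mathcal Q_B(i\eta uz))$. Hence
\begin{equation}\label{reveal}
I\le2\sigma^{-2}\,\E|z(0)|^2\,\norm\eta_2^2.
\end{equation}
For $b=\lceil K^{1/(2\alpha+2)}\rceil$ and $\eta=\eta_j$, this is at most $Cc_0^2$. Also $b\le L/4$ for large $L$. Taking $c_0$ small and applying (\ref{assouad}) completes the proof. \hfill$\blacksquare$

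\section{Proofs of Lemmas~\ref{score} and \ref{tensor}}
By the Cauchy--Schwarz inequality, $\norm F_P$ does not increase when $F$ and $P$ are convolved with the same probability measure, or when the same variables are integrated out of both. We call this \emph{contraction}.

\subsection{Proof of Lemma~\ref{score}}
Completing the square gives, for $\zeta,\zeta'\in\mathbb C$,
\[
\int\frac{\gamma_\varsigma(\mathbf y-\zeta\mathbf v)\,\gamma_\varsigma(\mathbf y-\zeta'\mathbf v')}{\gamma_\varsigma(\mathbf y)}\,d\mathbf y=\exp\Big(\frac2\varsigma\re\big(\zeta\overline{\zeta'}\langle\mathbf v,\mathbf v'\rangle\big)\Big).
\]
Apply $(\partial\bar\partial)^k$ in both $\zeta$ and $\zeta'$ at zero:
\[
\int\frac{(\mathcal E_{\mathbf v}^k\gamma_\varsigma)(\mathcal E_{\mathbf v'}^k\gamma_\varsigma)}{\gamma_\varsigma}=(k!)^2\varsigma^{-2k}|\langle\mathbf v,\mathbf v'\rangle|^{2k}.
\]
Consequently,
\[
\int\frac{(\mathcal D_k(\theta)\gamma_\varsigma)(\mathcal D_k(\theta')\gamma_\varsigma)}{\gamma_\varsigma}=\frac1{(k!)^2\varsigma^{2k}}\sum_{x,x'}\Big|h_A(x'-x)+u_\theta(x)\overline{u_{\theta'}(x')}\,h_B(x'-x)\Big|^{2k}.
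\]
In the expansion, a monomial of charge $\ell$ carries the factor $(u_\theta(x)\overline{u_{\theta'}(x')})^\ell$. Differentiating in $\theta$ and $\theta'$ proves the first formula in (\ref{Dk}). The second follows by contraction, since $P$ is $\gamma_{\sigma^2}$ convolved with a probability measure. The third follows from $\norm F_1\le1$ and $|\ell|\le k$.

Write $z=z'+z''$ with independent terms, obtained by restricting $\nu$ in (\ref{poisson}) to $|a|\le\sqrt N$ and to $|a|>\sqrt N$. Their cumulants $\kappa_k'$ and $\kappa_k''$ are the integrals of $N|a/\sqrt N|^{2k}$ over these two sets. Thus
\begin{equation}\label{split}
\kappa_k'\le\kappa_{r+2}\ \ (k\ge r+2),\qquad\kappa_k''\le\kappa_{r+2}\ \ (k\le r+1),\qquad\kappa_1''\le\kappa_{2r+3}.
\end{equation}
Let $P''_\theta$ be the density of $\sum_xz''(x)\mathbf v_x(\theta)+\sigma\mathbf w$. By the power series of $J_0$, the characteristic function of $P_\theta$ at $\bm\lambda\in\mathcal H$ is that of $P''_\theta$ multiplied by
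\[
\exp\Big(\sum_{k\ge1}\kappa_k'\,\frac{(-1/4)^k}{(k!)^2}\sum_x|\langle\mathbf v_x(\theta),\bm\lambda\rangle|^{2k}\Big).
\]
The coefficient of $\kappa_k'$ is the symbol of $\mathcal D_k(\theta)$. Since $\kappa_k'\le1$, this series and its $\theta$-derivative converge absolutely, with sums growing at most exponentially in $\norm{\bm\lambda}$. The characteristic function of $P''_\theta$ contains the factor $e^{-\sigma^2\norm{\bm\lambda}^2/4}$. We may therefore differentiate and invert term by term. This gives the exact identity
\[
\dot P=\sum_{k\ge1}\kappa_k'\,\dot{\mathcal D}_kP+P'*\dot P'',
\]
where $P'$ is the law of $\sum_xz'(x)\mathbf v_x(0)$.

By contraction, (\ref{reveal}) applied to $z''$, and (\ref{split}),
\[
\norm{P'*\dot P''}_P^2\le2\sigma^{-2}\kappa_1''\norm\eta_2^2\le CN^{-2r-2}\norm\eta_2^2.
\]
By (\ref{Dk}) and (\ref{split}), the series differs from $\sum_{k\le r+1}\kappa_k\dot{\mathcal D}_kP$ in the norm $\norm\cdot_P$ by at most
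\[
\kappa_{r+2}\sum_{k\ge1}\frac{k\,2^k}{k!\,\sigma^{2k}}\norm\eta_2\le CN^{-r-1}\norm\eta_2.
\]
This proves (\ref{expansion}). \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{tensor}}
Let $\varphi_N$ be the density on $\mathbb R^2$ of $X=z(0)+\sigma w_m(0)$, so that $\Pi=\varphi_N^{\otimes K}$. For a multi-index $\mathbf j$ with $1\le|\mathbf j|\le n$, put $s_{\mathbf j}=\partial^{\mathbf j}\varphi_N/\varphi_N$. Then $s_{\mathbf j}(X)$ is the conditional expectation, given $X$, of $(\partial^{\mathbf j}\gamma_{\sigma^2}/\gamma_{\sigma^2})(\sigma w_m(0))$. It has mean zero, and its fourth moment is bounded uniformly in $N$.

Let $\mathbf G_N$ be the Gram matrix of the variables $s_{\mathbf j}(X)$. Since $\chi(\zeta)\to e^{-|\zeta|^2/4}$, Fourier inversion shows that $\varphi_N$ and each of its derivatives converge uniformly to those of $\gamma_{1+\sigma^2}$. So the integrals defining $\mathbf G_N$ converge on every disc. Outside a large disc they are uniformly small, by the fourth moment bound and $\E|X|^2=1+\sigma^2$.

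Hence $\mathbf G_N\to\mathbf G_\infty$, the corresponding Gaussian matrix. This is the Gram matrix of distinct Hermite polynomials, so it is positive definite. Thus $\mathbf G_N\preceq(1+\epsilon_N')\mathbf G_\infty$ with $0\le\epsilon_N'\to0$, and
\[
\mathbf G_N^{\otimes d}\preceq(1+\epsilon_N')^n\,\mathbf G_\infty^{\otimes d}\qquad(1\le d\le n).
\]

Now $\mathcal D\Pi/\Pi$ is a linear combination of products $\prod_{x\in Y}s_{\mathbf j_x}(X_x)$, where the $X_x$ are independent copies of $X$ and $1\le|Y|\le n$. Products over different sets $Y$ are orthogonal, because the factors are independent and centred. The terms with a given $Y$ contribute a quadratic form in their coefficients, with matrix $\mathbf G_N^{\otimes|Y|}$. The same decomposition, with the same coefficients, holds for the Gaussian density. Summing over $Y$ proves the lemma. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{t2} and \ref{t3}}
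A constant phase $\phi$ acts on the law of the data by the unitary map $(y_m,y_s)\mapsto(y_m,e^{i\phi}y_s)$, which multiplies $S$ by $e^{i\phi}$. So $I$ and the error of $\phi^\#$ do not depend on $\phi$, and we may compute at $\phi=0$.

\subsection{Upper Bound on the Information}
Take $u=\eta=1$. By Lemma~\ref{select}, $U_k=0$ for $k\le r$, and only charges $\pm1$ contribute to $U_{r+1}$. For $p+q=r$, the monomial $h_B\overline{h_A}|h_A|^{2p}|h_B|^{2q}$ has multiplicity
\[
\binom{r+1}{q+1}\binom{r+1}q=((r+1)!)^2c_{p,q},
\]
and so does its conjugate. Hence $U_{r+1}=2((r+1)!)^2KV_L$. Lemma~\ref{score} gives
\begin{equation}\label{Iup}
\sqrt I\le\kappa_{r+1}\norm{\dot{\mathcal D}_{r+1}P}_P+CN^{-r-1}\sqrt K\le CN^{-r}\sqrt K.
\end{equation}

Because the bands are disjoint, $\mathcal H$ can be identified with the subspace $\operatorname{ran}(\mathcal Q_A+\mathcal Q_B)$ of $\mathbb C^G$, and $P$ is the marginal of $\Pi$ on it. The operator $\dot{\mathcal D}_{r+1}$ differentiates only along $\mathcal H$. It therefore commutes with marginalization, and its Gaussian norm is the same on both spaces. Contraction, Lemma~\ref{tensor} and (\ref{Dk}) give
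\[
\norm{\dot{\mathcal D}_{r+1}P}_P^2\le(1+\epsilon_N)\frac{2KV_L}{(1+\sigma^2)^{2r+2}}.
\]
With (\ref{Iup}), this proves $I\le(J+o(1))M$.

\subsection{Moments of the Statistic}
We first record an expansion valid for every unimodular $u$. The mean of a product of image values and their conjugates is the sum, over partitions of the factors into blocks, of the products of the joint cumulants of the blocks \cite{peccati}. In (\ref{wick}), the number $j!\binom{p+1}j\binom pj$ counts the ways to form $j$ pairs $(y,\bar y)$ in $y^{p+1}\bar y^p$. By inclusion--exclusion, using $\Lambda_p$ in place of $y^{p+1}\bar y^p$ deletes exactly the partitions that have a two-element block inside one $\Lambda_p$. Likewise, centring each copy of $T$ in a product deletes the partitions in which some copy shares no block with another.

A block has zero cumulant unless it has equally many conjugated and unconjugated factors, say $k$ of each. If they sit at pixels $t_1,\dots,t_{2k}$, its cumulant is
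\begin{equation}\label{block}
\tilde\kappa\sum_xu(x)^\ell\prod_{j=1}^{2k}h_j(t_j-x).
\end{equation}
Here $h_j$ is the kernel, or conjugate kernel, of the $j$th factor, and $\ell$ is the charge. The coefficient $\tilde\kappa$ is $\kappa_k$, except that it is $1+\sigma^2$ for a pair from the same image. In particular,
\begin{equation}\label{mean}
\E T=\kappa_{r+1}F_**u+\sum_\pi c_\pi\prod_{Y\in\pi}\big(F_Y*u^{\ell_Y}\big).
\end{equation}
This finite sum runs over partitions with at least two blocks, and $|c_\pi|\le C$. Each $F_Y$ is a monomial of order at most $r$, and the charges $\ell_Y$ add up to one.

Now let $u=1$. Every $\pi$ in (\ref{mean}) has a charged block, so Lemma~\ref{select} gives
\begin{equation}\label{ES}
\E S=K\kappa_{r+1}V_L.
\end{equation}

For centred moments of $S$, represent a partition by a multigraph. It has one vertex for each copy of $S$, one vertex for each block, and one edge for each factor. Apart from the coefficients $\tilde\kappa$, its contribution is the product of the edge kernels, summed over the positions of all vertices.

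A connected component with $n_v$ vertices and $n_e$ edges contributes at most $K$ in modulus. Indeed, expanding the kernels in frequencies gives a factor $K^{-n_e}$. Summing over positions gives $K^{n_v}$ when the frequencies balance at every vertex, and zero otherwise. There are at most $K^{n_e-n_v+1}$ balanced choices, since the edges outside a spanning tree determine the rest.

A centred fourth moment has at most two components, so
\begin{equation}\label{fourth}
\E|S-\E S|^4\le CK^2.
\end{equation}
A centred second moment has one component, so the partitions with a block of size at least four contribute $O(K/N)$. The others consist of pairs. A pair joining a master factor to a slave factor vanishes, since the bands are disjoint.

In $\E(S-\E S)^2$ the slave factors have total charge two, so no pairing survives. In $\E|S-\E S|^2$, every factor at $t$ must be paired with a factor of the same image at $t'$. This forces equal indices $(p,q)$ in the two copies and leaves $1/c_{p,q}$ pairings. Each has the value $(1+\sigma^2)^{2r+2}(h_B\overline{h_A}|h_A|^{2p}|h_B|^{2q})(t-t')$ and the weight $c_{p,q}^2$. Therefore
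\begin{equation}\label{var}
\E(\im S)^2=\tfrac12(1+\sigma^2)^{2r+2}KV_L+O(K/N).
\end{equation}

\subsection{Completion of the Proofs}
At phase $\phi$, the mean of $\im S$ is $K\kappa_{r+1}V_L\sin\phi$. The density of the data is a Schwartz function, so the Cram\'er--Rao inequality applies:
\[
I\ge\frac{(K\kappa_{r+1}V_L)^2}{\E(\im S)^2}.
\]
By (\ref{var}), the right side is at least $cM$ for $N\ge1$ and $L\ge L_0$. It equals $(J+o(1))M$ as $N,L\to\infty$. This proves Theorem~\ref{t2}.

Put $Z=S/\E S-1$. For every complex $Z$, with any convention for $\arg0$, we have $|\arg(1+Z)-\im Z|\le C|Z|^2$. By (\ref{ES})--(\ref{var}),
\[
\E(\im Z)^2=\frac{1+o(1)}{JM},\qquad\E|Z|^4\le CM^{-2}.
\]
So $\phi^\#$ has mean square error $(1+o(1))/(JM)$ when $M\to\infty$.

For the converse, restrict $\phi$ to $[-\pi/4,\pi/4]$. Clipping an estimate in $(-\pi,\pi]$ to this interval makes its ordinary error no larger than its original circular error. The prior $(4/\pi)\cos^22\phi$ has Fisher information $16$. The van Trees inequality \cite{gill} therefore bounds the risk below by $1/(I+16)$, which is $(1+o(1))/(JM)$.

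If $M\to0$, the laws at any two phases are within total variation distance $\frac\pi2\sqrt I\to0$. The risk under a uniform prior is then within $o(1)$ of the risk when the data are independent of $\phi$, which is $\pi^2/3$. This proves Theorem~\ref{t3}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{t4}}
For the upper bound we may assume $M\ge1$, since $R\le1$. Then $1\le b=M^{1/(2\alpha+2)}\le L^{1/(\alpha+1)}$. For large $L$, uniformly in $N$, the spectrum of $W_b$ lies in $[-\epsilon_1,\epsilon_1]^2$.

\emph{Bias.} Consider (\ref{mean}). An uncharged block contributes a constant of modulus at most one. If a partition has exactly one charged block, its term is a multiple of $F_Y*u$, and $W_b*F_Y=0$ by Lemma~\ref{select}. For any charged block, the same lemma and (\ref{window}) give
\[
\norm{F_Y*u^{\ell_Y}}_\infty=\norm{F_Y*(u^{\ell_Y}-W_{\epsilon_1L}*u^{\ell_Y})}_\infty\le CL^{-\alpha}.
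\]
So partitions with two or more charged blocks contribute $O(K^{-\alpha})$. After division by $\kappa_{r+1}V_L$ this is $O(N^rK^{-\alpha})=O(M^{-1/2})$, because $\alpha\ge1/2$.

For $|x_1|,|x_2|\le L/2$, both kernels are bounded by $C(1+|x_1|)^{-1}(1+|x_2|)^{-1}$. Each monomial in $F_*$ has at least four factors, so $\sum_x(1+|x|)|F_*(x)|\le C$. Hence $\norm{F_**u-V_Lu}_\infty\le CL^{-\min(\alpha,1)}$. Together with (\ref{window}),
\[
|\E u^\#(t)-u(t)|^2\le C\big(b^{-2\alpha}+M^{-1}+K^{-\min(\alpha,1)}\big)\le CM^{-\alpha/(\alpha+1)}.
\]

\emph{Variance.} Expand the covariance matrix of $T$ over partitions. Each partition has at least one block that meets both copies. By (\ref{block}), such a block gives a bounded multiple of a matrix with entries
\[
\sum_xF(t-x)\,u(x)^\ell\,F'(t'-x),
\]
where $F$ and $F'$ are products of one or more kernels. Convolution with either is a projection or has an $\ell_1$ kernel of norm at most one. So this matrix is a product of three contractions. A block inside one copy multiplies the rows or the columns by bounded numbers.

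By Schur's inequality, the spectral norm of an entrywise product is at most the product of the spectral norms. The covariance matrix therefore has spectral norm at most $C$, and
\[
\operatorname{Var}u^\#(t)\le CN^{2r}\norm{W_b}_2^2\le Cb^2/M=CM^{-\alpha/(\alpha+1)}.
\]

\emph{Lower bound.} For any $M>0$, use (\ref{bumps}) with $b=\lceil M^{1/(2\alpha+2)}\rceil$. This is at most $L/4$ for large $L$, since $M\le K$. Fix a point $\tau$ of the cube, and let $\eta$ be the samples of one bump $\eta_j$. Lemma~\ref{score} gives
\[
I\le C\sum_{k\le r}U_k+CN^{-2r}\norm\eta_2^2.
\]
If $F$ is a charged monomial of order at most $r$, then $|\hat F|\le1$ and $\hat F$ vanishes on $[-\epsilon_1,\epsilon_1]^2$. Parseval's identity gives $|\langle F*f,f\rangle|\le C\norm{\nabla f}_2^2$ for every $f$, where $\nabla$ is the discrete gradient.

The bumps have disjoint supports, so $\eta u^\ell=\eta e^{i\ell\tau_j\eta}$. Its gradient is $O(c_0b^{1-\alpha}/L)$ on $O(K/b^2)$ pixels and zero elsewhere. By (\ref{Uk}), $U_k\le Cc_0^2b^{-2\alpha}$ for $k\le r$. Thus
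\[
I\le Cc_0^2\big(b^{-2\alpha}+Mb^{-2\alpha-2}\big)\le Cc_0^2.
\]
For small $c_0$ this is at most one. Then (\ref{assouad}) gives $R\ge cb^{-2\alpha}\ge c\min\{1,M^{-\alpha/(\alpha+1)}\}$. \hfill$\blacksquare$

\end{document}
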